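# Multiobjective Location Problems – Efficiency and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The point-objective location problem in $\mathbb R^d$, $d\ge3$, is studied with regard to how far its solution sets determine the norm. Two norms are called indistinguishable if they give the same weakly efficient points for every finite set of demand points. The classes of indistinguishable norms, taken modulo scaling, are characterized up to homeomorphism: they are exactly the nonempty Polish spaces. The classes of block norms are exactly the nonempty sets defined by finitely many real polynomial equations and strict inequalities. In the classes constructed, the efficient and properly efficient sets agree as well. Deciding whether a rational block norm on $\mathbb R^3$ is determined up to a factor by its efficient sets is complete for the universal theory of the reals.

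**Key Words.** Multiobjective optimization, point-objective location, efficient sets, block norms, oriented matroids, universality.

## 1. Introduction

In the point-objective location problem, a facility $u\in\mathbb R^d$ is to be placed so that its distances
$$f(u-x_1),\dots,f(u-x_m)$$
to given demand points are minimal in the vectorial sense. Here $f$ is a norm. This is the basic special case of the control-approximation problems of Wanka (Ref. 1). Positive weights and powers of the distances, as admitted there, do not change the efficient points. The norm is therefore the essential modelling decision, and one wants to know which norms lead to the same solutions.

Several answers are classical. In the plane, every point is weakly dominated by a point of the convex hull of the demand points (Ref. 2), and all strictly convex norms have this hull as their efficient set (Ref. 3). From dimension three on, the hull property characterizes Euclidean norms (Refs. 4-6). Block norms, whose unit balls are polytopes, are used to model actual travel distances (Ref. 7). Their efficient sets have a finite description by means of subgradients (Refs. 4, 8).

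The present paper considers the set of all norms that share the solution sets of an arbitrary given norm. For every $d\ge3$ we determine which topological spaces occur in this way, both for general norms and for block norms (Theorem 5.2). For instance, for every $k\ge1$ there is a block norm whose efficient sets are produced by exactly $k$ norms up to scaling. For other norms the corresponding set is a Cantor set, the space of irrational numbers, or a copy of $\ell_2$. We also determine the complexity of deciding whether a block norm on $\mathbb R^3$ can be recovered from its efficient sets (Theorem 6.1). In the plane all classes are convex, so the bound on the dimension is sharp. The norms we construct are neither smooth nor strictly convex.

The closest results of this type are the universality theorems of Mnëv for oriented matroids (Ref. 9) and of Richter-Gebert for four-dimensional polytopes (Ref. 10). They realize semialgebraic sets up to stable equivalence. From them we take the idea, going back to von Staudt, of computing with collinear points. Confining variables to a small range and obtaining squares from inversions are known devices as well (Ref. 11). So is the rigidity of triangulated polytopes with prescribed edge directions (Ref. 12).

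Three further difficulties arise here. All points must be vertices of a symmetric convex body with fixed normal cones. No auxiliary parameter may remain free, since we want a homeomorphism. Finally, infinitely many conditions must be imposed without shrinking the range of earlier variables.

## 2. Problem Formulation

Let $f$ be a norm on $\mathbb R^d$ and let $A=\{x_1,\dots,x_m\}$ be a nonempty finite set. We consider
$$(P)\qquad \big(f(u-x_1),\dots,f(u-x_m)\big)^T\ \to\ \underset{u\in\mathbb R^d}{v\text{-}\min}.$$

**Definition 2.1.** A point $u$ is *weakly efficient* if no point is strictly better in all objectives. It is *efficient* if no point is at least as good in all objectives and strictly better in one. As in Ref. 1, it is *properly efficient* if it minimizes a sum of the objectives with positive weights. The corresponding sets are $WE_f(A)\supseteq E_f(A)\supseteq PE_f(A)$.

We use the usual optimality condition (cf. Refs. 1, 4)
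$$0\in\sum_{i=1}^m\lambda_i\,\partial f(u-x_i).\tag{1}$$
It holds with all $\lambda_i>0$ exactly if $u\in PE_f(A)$, and with $\lambda\ge0$, $\lambda\neq0$, exactly if $u\in WE_f(A)$. Hence $WE_f(A)$ is the union of the sets $PE_f(B)$, and also of the sets $E_f(B)$, over all nonempty $B\subseteq A$.

**Definition 2.2.** Norms $f,g$ are *indistinguishable*, written $f\sim g$, if $WE_f(A)=WE_g(A)$ for all $A$. The *class* $\mathcal M(f)$ is the set of all $g\sim f$ modulo positive factors. Its topology is that of locally uniform convergence, after normalizing the norms at a fixed nonzero vector.

Equality of all efficient sets, or of all properly efficient sets, thus implies $f\sim g$.

A *Polish space* is a separable, completely metrizable space. A *primary set* is a subset of some $\mathbb R^n$ defined by finitely many real polynomial equations and strict inequalities.

We need one fact on oriented matroids (Ref. 13, Chapter 3). Let two finite lists of vectors in $\mathbb R^d$ be given, the first spanning $\mathbb R^d$. Their corresponding $d\times d$ determinants have the same signs, up to one common factor $\pm1$, if and only if their minimal linear dependences have the same sign patterns. In that case the sign patterns of all linear dependences agree, and so do the sign patterns taken by linear functionals on the two lists.

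## 3. Dual Description of Indistinguishable Norms

For $\eta$ in the dual unit ball of $f$ put $C_\eta=\{x:\langle\eta,x\rangle=f(x)\}$. We say that $\eta$ is *active* at the points of this convex cone. We call $\eta$ a *vertex* if $C_\eta$ has interior points. Two vertices $\eta,\zeta$ are *adjacent* if $C_\eta\cap C_\zeta$ has dimension $d-1$.

**Lemma 3.1.** Let $g\sim f$, and let the vertices span $\mathbb R^d$. For each vertex $\eta$ there is a unique $\eta'$ with
$$\{x:\langle\eta',x\rangle=g(x)\}=C_\eta.\tag{2}$$
The map $\eta\mapsto\eta'$ is odd and preserves the signs of determinants up to a common factor $\pm1$. For adjacent vertices, $\eta'-\zeta'$ is a positive multiple of $\eta-\zeta$.

**Proof.** Let $x,z\ne0$. Subgradients at these points have dual norm one. By (1), $0\in WE_f(\{-x,z\})$ holds exactly if $\partial f(x)$ meets $\partial f(z)$, that is, if $f(x+z)=f(x)+f(z)$. Hence $f$ and $g$ are additive on the same pairs. In particular, $g$ agrees on $C_\eta$ with a linear functional $\eta'\le g$.

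Suppose $\langle\eta',x\rangle=g(x)$, and take $z\in\operatorname{int}C_\eta$. Then $g$, and hence $f$, is additive on $x,z$. Since $\partial f(z)=\{\eta\}$, we obtain $x\in C_\eta$. This proves (2), and oddness is clear. For adjacent vertices, both differences vanish on $C_\eta\cap C_\zeta$ and are positive on $\operatorname{int}C_\eta$.

Finally, apply (1) at $u=0$ with $-x_i\in\operatorname{int}C_{\eta_i}$. It shows that $0\in\operatorname{conv}\{\eta_i\}$ if and only if $0\in\operatorname{conv}\{\eta_i'\}$. By oddness, the minimal dependences have the same sign patterns. □

**Lemma 3.2.** Let $f(x)=\max_{\eta\in V}\langle\eta,x\rangle$ and $g(x)=\max_{\eta'\in V'}\langle\eta',x\rangle$ be norms, with $V,V'$ compact. Let a bijection $V\to V'$ satisfy (2) and preserve the signs of determinants. Then $WE_f=WE_g$ and $PE_f=PE_g$. If $V$ is finite, then also $E_f=E_g$.

**Proof.** The set $\partial f(x)$ is the convex hull of the members of $V$ active at $x$. So both forms of (1) ask for a positive dependence among finitely many active vectors, and this is preserved.

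Let $V$ be finite. Then $u$ fails to be efficient exactly if some direction $v$ satisfies $\langle\eta,v\rangle\le0$ for all $i$ and all $\eta$ active at $u-x_i$, with all these inequalities strict for one $i$. This is a condition on sign patterns of linear functionals. □

**Theorem 3.1.** For every norm $f$, the class $\mathcal M(f)$ is a Polish space. If $f$ is a block norm, the vectors $\eta'$ identify $\mathcal M(f)$ with a primary set.

**Proof.** The normalized norms form an open subset of the complete separable space of normalized seminorms. For $z=(z_1,\dots,z_m)$ put
$$\Phi(g,z)=\min_{|v|\le1}\max_i\big(g(z_i+v)-g(z_i)\big)\le0.$$
This function is continuous. For $z_i=u-x_i$ it vanishes exactly if $u\in WE_g(A)$. Thus $g\sim f$ means that, for every $m$, the function $\Phi(g,\cdot)$ vanishes on a given closed set and is negative on its complement. The first condition is closed. The second is a countable intersection of open conditions, since the complement is a countable union of compact sets. So $\mathcal M(f)$ is a $G_\delta$ subset of a Polish space and is Polish.

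Let $f$ be a block norm. The common factor in Lemma 3.1 is then $+1$. To see this, take a facet of the dual ball with outer normal $x$, a vertex $\eta$ of it, and $d-1$ independent edges of the facet at $\eta$. The edge vectors span $x^\perp$ and are only multiplied by positive numbers, while $\langle\eta,x\rangle$ and $\langle\eta',x\rangle$ are positive. So the determinant of these $d$ vertices keeps its sign.

Condition (2) says that, on each extreme ray of the cones $C_\eta$, the vectors $\eta'$ belonging to active vertices take equal values and all others take smaller values. Add oddness, the normalization and the prescribed determinant signs. By Lemmas 3.1 and 3.2, these equations and strict inequalities describe $\mathcal M(f)$. □

**Remark 3.1.** For $d=2$, the subgradients turn monotonically with the argument. Consequently, for $0\notin A$, we have $0\in WE_f(A)$ exactly if $0\in\operatorname{conv}A$ or $f$ is additive on some pair $x_i,-x_j$. A class then consists of all norms with given additive pairs, and is convex.

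## 4. Computation by Collinear Points

Let $Y=\mathbb R^2\times\mathbb R$, with determinant $[\cdot,\cdot,\cdot]$, and let $o=(0,0,1)$. Nonzero vectors are also read as points of the projective plane, and $ab$ is the line through $a$ and $b$. Let $H$ be the line on which the last coordinate vanishes. Points off $H$ are identified with points of the affine plane $\mathbb R^2\times\{1\}$.

Throughout this section we fix:

- integers $0\le r\le n$ and distinct points $p_1,\dots,p_r\in H$;
- a closed set $Z\subsetneq H$ containing none of these points;
- finitely many polynomials $G_j$ in $t=(t_0,\dots,t_n)$ with $G_j(0)=0$.

A *unit* is a rational function of $t$ that is regular and nonzero at $0$.

**Definition 4.1.** A *node* is a vector function $v=p+\varphi(t)e$, taken up to units. Here $p\neq0$, and $\varphi$ is rational, regular at $0$ and zero there. We call $p$ the *base point*. We use two kinds of nodes. For a *pin*, $\varphi\in\{0,t_0,-t_0\}$. For a *slider*, $p$ and $e$ are independent; the slider *carries* $\varphi$ and has the *track* $pe$.

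A *diagram* is a finite list of pins and sliders containing the pin $o$ and the *input* sliders
$$v_i=p_i+t_i\,o,\qquad i=0,\dots,n,$$
where $p_0,p_{r+1},\dots,p_n$ are to be chosen. Every other slider must form, with two earlier nodes, a *driving triple*, whose determinant vanishes identically. A *test triple* for a function $\psi$ is a designated triple of nodes whose determinant is a unit times $\psi$.

A line other than $H$ through two base points is called a *connecting line*.

**Lemma 4.1.** There is a diagram with test triples for all $G_j$ and for all $t_i\pm t_0$, $r<i\le n$, which has the following properties.

i) The base points are distinct, and only $p_1,\dots,p_r$ lie on $H$. Three base points lie on a connecting line only if they come from a driving triple or a test triple.

ii) No track contains the base point of another node, except that the input tracks contain $o$.

iii) No track and no connecting line meets $Z$.

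iv) No driving triple contains $o$. No test triple contains one of $o,v_0,\dots,v_r$.

**Proof.** Start with $o,v_1,\dots,v_r$. We add nodes while maintaining i)-iv).

Call a new point $c$ *free* if it lies neither on $H$ nor on a track or connecting line, and if its joins to the base points miss $Z$. Generic points near a point of $H\setminus Z$ are free. Their joins to finitely many further prescribed points outside $Z$ can be made to miss $Z$ as well. A free point may be added as a pin or as the base point of an input. This supplies the remaining inputs.

We shall use the following observation.

(∗) Let $p,c$ be base points, $c\notin H$, such that $pc$ contains no third base point and is not a track. For all large $\alpha$, the point $p+\alpha c$ avoids $H$, all tracks and all other connecting lines. Its joins to the base points miss $Z$, since each of them either is $pc$ or tends to a join of $c$.

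*Copies.* Let $v=p+\varphi e$ be a slider. By iii), $e\notin Z$. Add a generic free pin $c$ such that $ce$ misses $Z$ and $e+c$ is not a base point. Then add the slider
$$v+(\alpha+\varphi)c=(p+\alpha c)+\varphi\,(e+c),\tag{3}$$
which is driven by $v$ and $c$. Its track turns about $e+c$ as $\alpha$ varies, and tends to $ce$ as $\alpha\to\infty$. Together with (∗), this gives i)-iii) for large $\alpha$.

*Sums.* Let $v=p+\varphi e$ and $v'=p'+\varphi'e'$ be sliders. After copying one of them, we may assume that $e,e'$ are independent. Add successively two generic free pins $c,c'$ such that $ce$ and $c'e'$ miss $Z$. These lines meet in a point $e^*$ different from $e,e'$ and all base points. After rescaling $v,v',c,c'$ by constants, we have
$$e+c=e'+c'=e^*.$$
We may also assume
$$[p+p',c,c']\ne0.\tag{4}$$
Indeed, with $\ell=[\cdot,c,c']$, the scale-invariant form of (4) is $\ell(p)\ell(e')+\ell(e)\ell(p')\ne0$. This quadratic form in $\ell$ is not zero, because $e$ is parallel to neither $p$ nor $e'$.

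Form the copies (3) of $v$ and $v'$, with base points $w_1=p+\alpha c$ and $w_2=p'+\alpha'c'$. They drive their sum
$$w_3+(\varphi+\varphi')e^*,\qquad w_3=w_1+w_2.$$
By (4), for generic $\alpha,\alpha'$ the point $w_3$ avoids any finitely many lines that do not depend on $\alpha,\alpha'$. These include $H$, the earlier tracks and connecting lines, and the joins of $e^*$ to earlier base points. The remaining requirements of i) and ii) concern $[w_3,w_1,b]$ and $[w_3,w_2,b]$, where $b$ is $e^*$ or an earlier base point. These determinants equal $\pm[w_1,w_2,b]$, which is nonzero by i) and ii) for the copies.

For iii), take $\alpha$ large and then $\alpha'$ large. The line $w_3c'$ does not depend on $\alpha'$ and is close to $cc'$. The joins of $w_3$ to $w_1$ and $w_2$ equal $w_1w_2$. Its other joins are close to joins of $c'$, and the new track is close to $c'e'$. All these lines miss $Z$.

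*Polynomials.* For $\lambda\ne0$,
$$\frac{p+\varphi e}{1+\mu\varphi}=p+\frac{\lambda\varphi}{1+\mu\varphi}\cdot\frac{e-\mu p}{\lambda}.$$
So a slider carrying $\varphi$ also carries $\lambda\varphi/(1+\mu\varphi)$. With
$$\chi=\frac{\varphi}{1-\varphi}-\frac{\varphi}{1+\varphi}$$
we have $\varphi^2=\chi/(2+\chi)$. Squares and sums yield products. Hence each $G_j$ is carried by some slider, which after copying is not an input.

*Tests.* Given a slider $v=p+\varphi e$ and $\psi\in\{0,t_0,-t_0\}$, add a free pin $c$. By (∗), we may then add the pin $c^*=p+\alpha c+\psi e$. We obtain
$$[v,c,c^*]=(\varphi-\psi)[e,c,p].$$
This provides all required test triples. □

Call the sliders other than $v_0,\dots,v_r$ *mobile*. We now surround their base points, and also $o$, by thin triangles. For $o$, a line through $o$ missing $Z$ and all other base points serves as a track.

Number these points by $\nu=1,2,\dots$. Let $p$ be the $\nu$-th one, let $h$ be a direction vector of its track in the affine plane, and let $h'$ be independent of $h$. Put
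$$b_1=p-\rho^\nu h,\qquad b_2=p+\rho^\nu(2h-\kappa h'),\qquad b_3=p+\rho^\nu(h+\kappa h').\tag{5}$$
For mobile sliders put also
$$q=p+\rho^\nu h,\qquad m_i=\tfrac12(q+b_i),\quad i=1,2,3.\tag{6}$$
Then $m_1=p$, and both $p$ and $q$ are interior to the triangle $b_1b_2b_3$. The points (5), (6) and their *centre* $p$ form a *cluster*. Every other base point is a cluster by itself. From now on all these points count as base points.

**Lemma 4.2.** Let $\kappa>0$, and then $\rho>0$, be sufficiently small. Then no connecting line meets $Z$. The only new collinear triples are the triples $\{q,b_i,m_i\}$ and, for a mobile input, the triples in $\{o,q,b_1,m_1\}$.

**Proof.** Through each centre draw the parallels to the connecting lines within its cluster. They do not depend on $\rho$ and tend to the track as $\kappa\to0$. For small $\kappa$ they miss $Z$ and all other centres, except that an input track contains $o$. Lines joining different clusters tend to the joins of the centres as $\rho\to0$. This proves the assertion on $Z$.

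Within one cluster, only the triples $\{q,b_i,m_i\}$ are collinear.

Next take two points of one cluster and one point of another. For small $\rho$ they can be collinear only if the first two have the direction of an input track and the third is in the cluster of $o$. By (5) and (6), the first two then lie on that track. The only point of the cluster of $o$ on it is $o$.

Finally take points of three clusters, not all of them centres. If the centres are not collinear, neither are the points. If the centres are collinear, expand the determinant in $\rho$. Its lowest-order term comes from the displaced point with the smallest $\nu$. This term is nonzero, because that displacement is not parallel to the line of the centres. □

## 5. Universality

Let $I=\{1,\dots,n\}$ or $I=\mathbb N$. Put $K=[-1,1]^I$ and $K^0=(-1,1)^I$, with the product topology. The following theorem is the main result.

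**Theorem 5.1.** Let $d\ge3$, and let $(P_j)$ be an at most countable family of real polynomials, each in finitely many of the variables $y_i$, $i\in I$. There is a continuous family $(f_y)_{y\in K}$ of pairwise nonproportional norms on $\mathbb R^d$ such that, for every $y^0\in K^0$ and every norm $g$, the following are equivalent:

a) $g\sim f_{y^0}$.

b) $g=\lambda f_y$ for some $\lambda>0$ and some $y\in K^0$ with $\operatorname{sign}P_j(y)=\operatorname{sign}P_j(y^0)$ for all $j$.

c) $g$ and $f_{y^0}$ have the same weakly efficient, efficient and properly efficient sets.

If there are only finitely many variables and polynomials, the $f_y$ are block norms whose dual vertices depend rationally on $y$.

**Proof.** We construct the dual unit balls. Pins become fixed vertices, and each mobile slider becomes a vertex moving along an edge.

**1. The induction.** We proceed in stages. Each stage introduces finitely many variables, the first stage at least one. It also introduces finitely many of the polynomials in the variables introduced so far. In the finite case we use a single stage.

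Identify $Y$ with the first three coordinates of $\mathbb R^d$, and let $a_4,\dots,a_d$ be the remaining unit vectors. Let $T_0=a_1a_2a_3$ be a rational triangle in $\mathbb R^2\times\{1\}$ with $o$ in its interior. Put $R_0=\operatorname{conv}\{\pm a_1,\pm a_2,\pm a_3\}$. Let $\mathcal F_0$ consist of $o$, all $a_j$, and the vectors $a_i\pm a_j$ with $4\le i<j$.

After stage $k$ we shall have the following objects.

- A symmetric simplicial polytope $R_k\subset Y$ with gauge $N_k$, and a triangle $T_k\subset\mathbb R^2\times\{1\}$ which has $o$ in its interior and spans the cone over a facet of $R_k$.
- A finite family $\mathcal F_k\supseteq\mathcal F_{k-1}$ of continuous maps $K\to\mathbb R^d$, taken up to continuous nowhere vanishing factors. For each variable introduced so far it contains
$$M_i(y)=(u_i,\gamma_i+y_i)\in Y,$$
with constants $\gamma_i$ and pairwise independent nonzero $u_i\in\mathbb R^2$.
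- For each polynomial $P_j$ and each function $1\pm y_i$ introduced so far, a test triple in $\mathcal F_k$. It takes values in $Y$ and contains none of $o,a_1,a_2,a_3$. Its determinant is that function times a continuous nowhere vanishing factor.

We require $\mathcal F_k$ to be *stable*: every $d$-tuple containing no test triple has a determinant of constant sign on $K$, where the sign $0$ is allowed.

Four vectors in $Y$ are dependent, so stability has the following consequence.

(S) A determinant has constant sign whenever one of its columns is $Y$-valued and belongs to no test triple.

For $v,v',v''\in Y$ and a $(d-3)$-tuple $W$ we also have
$$\det(v,v',v'',W)=\frac{[v,v',v'']}{[a_1,a_2,a_3]}\,\det(a_1,a_2,a_3,W).\tag{7}$$
In a stable family, the signs of the tested functions therefore determine the signs of all determinants.

**2. The diagram of stage $k$.** Let $y_1,\dots,y_r$ be the old variables and $y_{r+1},\dots,y_n$ the new ones. For each $(d-2)$-tuple $W$ from $\mathcal F_{k-1}$, define $w=w_W:K\to Y$ by
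$$\det(W,v,v')=[w,v,v'],\qquad v,v'\in Y.$$
Let $\bar w$ denote its first two coordinates. For $d=3$, the maps $w$ are just the old members.

By (S), the functions $[w,o,a_j]$, $[w,a_1,a_2]$, $[w,o,M_i]$ and $[w,M_i,a_j]$, $j\le3$, have constant sign. Hence $w$ is of one of three types.

- Type 1: $w$ is $o$ times a function of constant sign.
- Type 2: for some $i\le r$, $\bar w$ is always a nonzero multiple of $u_i$, and $w$ is either always or never parallel to $M_i$.
- Type 3: $\bar w$ is never zero and never parallel to any $u_i$.

Let $Z\subset H$ consist of the points $(\bar w(y),0)$, with $y\in K$ and $w$ of type 3. This set is closed and avoids the points $p_i=(u_i,0)$, $i\le r$. In the first stage it is finite. So $Z\ne H$ in every stage.

For a parameter $\delta>0$ substitute
$$t_0=\delta,\qquad t_i=\delta(\gamma_i+y_i)\ \ (1\le i\le r),\qquad t_i=\delta y_i\ \ (i>r).\tag{8}$$
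For each new $P_j$ choose a homogeneous polynomial $G_j$ of positive degree, independent of $\delta$, with $G_j(t)=\delta^{\deg G_j}P_j(y)$. Apply Lemmas 4.1 and 4.2. Take $\rho$ so small that each base point off $H$ is strictly nearer to its own centre than to any other centre.

The diagram does not depend on $\delta$. As $\delta\to0$, its nodes tend to their base points uniformly on $K$.

Define $D:Y\to Y$ by $D(\bar v,z)=(\delta\bar v,z)$. For an old input, $Dv_i=\delta M_i$. For a new input with $p_i=(u_i,1)$, the same formula defines $M_i$, with $\gamma_i=1/\delta$. The $u_i$ remain pairwise independent by Lemma 4.1 ii).

**3. The polytope of stage $k$.** Consider the pins other than $o$, the input $v_0$, and the points (5). They do not depend on $y$, and we call them the *fixed points*. For small $\delta$ they lie in the interior of $D^{-1}T_{k-1}$.

Give the corners of this triangle height $0$. Give the $j$-th fixed point $b$, with centre $c$, the height
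$$1+\varepsilon\big(|b-c|^2-|b|^2\big)+\varepsilon^{1+j},\qquad j=1,2,\dots$$
Let $\theta$ be the least concave majorant of these heights.

The affine function $v\mapsto1+\varepsilon(|v-c|^2-|v|^2)$ matches the heights in the cluster of $c$ up to $O(\varepsilon^2)$. It exceeds all other heights by at least a constant times $\varepsilon$. For small $\varepsilon$, every fixed point therefore gives a vertex of the graph of $\theta$, and every triangle (5) gives a face. The terms $\varepsilon^{1+j}$ ensure that no four lifted points are coplanar. We may assume $\theta\le2$.

Transport $\theta$ by $D$. Extend it to an even, positively homogeneous function vanishing outside the cones over $\pm T_{k-1}$. For small $\varepsilon'\in(0,\delta]$, the function
$$N'=N_{k-1}-\varepsilon'\theta$$
is the gauge of a simplicial polytope in which all old edges persist. Let $T_k$ be the image under $D$ of the triangle about $o$.

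A mobile slider is proportional to $q+\omega(y)b_1$, where $\omega$ is rational and tends to $1$ uniformly as $\delta\to0$. Define
$$m_i(y)=q+\omega(y)\frac{N'(Db_1)}{N'(Db_i)}\,b_i,\qquad i=1,2,3.\tag{9}$$
Thus $m_1(y)$ is the slider itself. As $\delta\to0$, these points tend to the points (6), uniformly in $y$ and in the admissible $\varepsilon,\varepsilon'$.

On the facet belonging to each mobile slider, and on its negative, erect a flat pyramid with apex on the line through $Dq$. This gives $R_k$. Write $\hat v=Dv/N_k(Dv)$. Let $\ell_q$ be the linear functional on $\mathbb R^d$ that equals $1$ at $\hat b_1,\hat b_2,\hat b_3$ and $0$ at $a_4,\dots,a_d$. Then $\ell_q(\hat q)=1+\varepsilon_q$, where the small heights $\varepsilon_q>0$ are still at our disposal.

Let $\Sigma_q$ consist of the three points $\hat b_i$ and the points $(\hat q\pm\varepsilon_qa_j)/(1+\varepsilon_q)$, $j\ge4$. The *moving vertices* are
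$$\hat q+s_q(y)(\sigma-\hat q),\quad\sigma\in\Sigma_q,\qquad\text{where}\quad\frac{s_q}{1-s_q}=\omega\,\frac{N_k(Db_1)}{N_k(Dq)}.\tag{10}$$
We have $0<s_q<1$. For $\sigma=\hat b_i$, the vertex (10) is a positive multiple of $Dm_i(y)$. The others are positive multiples of
$$Dq\pm\tau_q(y)a_j,\qquad j\ge4,\tag{11}$$
where $\tau_q>0$, and $\tau_q\to0$ uniformly as $\varepsilon_q\to0$.

To obtain $\mathcal F_k$, we first add the images under $D$ of the nodes off $H$, of the points $b_i$ and $q$, and of the maps (9). Then we add the maps (11). The required test triples come from Lemma 4.1.

**4. Stability.** We show that the first addition preserves stability for small $\delta$. By Lemmas 4.1 and 4.2, a triple with base points on one connecting line is either a test triple or identically dependent. We distinguish the number of new columns in a determinant.

*At least three new columns.* With four, the determinant vanishes. With three that are not a test triple, their bracket before applying $D$ vanishes identically or has a nonzero limit. Now use (7) and (S).

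*Two new columns $Dv,Dv'$.* The determinant is
$$[w,Dv,Dv']=\delta\,[\delta D^{-1}w,v,v'],$$
and $\delta D^{-1}w\to(\bar w,0)$ uniformly.

- For type 1, it suffices to consider $[o,v,v']$. This vanishes identically or has a nonzero limit.
- For type 3, the limit is nowhere zero, since connecting lines miss $Z$.
- For type 2, the limit is nowhere zero unless $v_i,v,v'$ form a driving triple. In that case the line through $Dv,Dv'$ meets the track of $M_i$ exactly in $M_i$. The determinant then vanishes exactly where $w$ is parallel to $M_i$, that is, always or never.

The same limits show that
$$[w,o,Dv]\ne0\quad\text{on }K,\qquad\text{for }w\text{ of type 2 or 3 and every new }Dv.\tag{12}$$

*One new column $Dv$.* Let $W$ be the old columns and put $L_y=\det(W(y),\cdot)|_Y$. By (S), the values of $L_y$ at $o,a_1,a_2,a_3$ have constant sign. If $L_y(o)\ne0$, we are done, since $Dv$ tends to the point $o$. If $L_y=0$, there is nothing to prove.

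Otherwise $W(y)$ is, for each $y$, a basis of a hyperplane which contains $o$ but not $Y$. Exchange one of its members for $o$. This shows that $L_y$ is a nonzero multiple of $[w(y),o,\cdot]$ for some $w$, necessarily of type 2 or 3. By (12), $L_y(Dv)$ never vanishes. Since $K$ is connected, its sign is constant.

Now fix $\delta,\varepsilon,\varepsilon'$, and add the maps (11) for one $q$ at a time. Suppose a determinant without a test triple has $l\ge1$ such columns. Subtract the first of them from the others. The differences are $\tau_q$ times constant multiples of members of $\mathcal F_0$. So the determinant is a constant multiple of
$$\tau_q^{\,l-1}\big(\det(Dq,W)\pm\tau_q\det(a_j,W)\big),$$
where $W$ consists of members already present. Both determinants have constant sign. For small $\varepsilon_q$, so does the whole expression. This completes the induction.

**5. The norms.** In the finite case put $R=R_1$.

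In the infinite case we choose the parameters so small that the $T_k$ shrink to $o$, the $\varepsilon_q$ tend to $0$, and the $N_k$ decrease to a norm $N$. Let $R$ be its unit ball and put $\eta_\infty=o/N(o)$. Since $T_k\subset\operatorname{int}T_{k-1}$, the gauges are locally eventually constant off the line $\mathbb Ro$. Hence the proper faces of $R$ are the two points $\pm\eta_\infty$ and the simplices that are faces of all $R_k$ with large $k$.

We impose one more smallness condition. The facet of $R_k$ over $T_k$ contains a disc of some radius $r_k$ about $o/N_k(o)$. We make all later changes so small that
$$|\eta_\infty-o/N_k(o)|\le r_k/k.$$
Consider a convex subset of $Y$ containing these discs and $\eta_\infty$. A unit outer normal at $\eta_\infty$ has a component of length at most $1/k$ parallel to the $k$-th disc. Therefore:

(U) There is only one supporting plane at $\eta_\infty$, both for $R$ and for every convex subset of $R$ containing $\eta_\infty$ and these facets.

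In both cases put $Q^*=\operatorname{conv}(R\cup\{\pm a_4,\dots,\pm a_d\})$. The edges of $Q^*$ at an apex $\hat q$ lead to $\hat b_1,\hat b_2,\hat b_3$ and to the points $\pm a_j$, $j\ge4$. The part of $Q^*$ where $\ell_q\ge1$ is the pyramid with apex $\hat q$ and base vertices $\Sigma_q$. The caps $Q^*\cap\{\pm\ell_q>1\}$ are pairwise disjoint. Define
$$Q(y)=\{\eta\in Q^*:\ |\ell_q(\eta)|\le1+(1-s_q(y))\varepsilon_q\ \text{ for all }q\},$$
and let $f_y$ be the support function of $Q(y)$.

The set $V(y)$ of extreme points of $Q(y)$ consists of:

- the *fixed vertices*, namely $\pm a_1,\dots,\pm a_d$ and the points $\pm\hat b$ for all fixed points $b$;
- the moving vertices (10) and their negatives;
- in the infinite case, the points $\pm\eta_\infty$, which are the only accumulation points.

In particular, $V(y)$ is compact. The norms $f_y$ depend continuously on $y$, because each $s_q$ is continuous and, in the infinite case, the caps shrink to points. They are pairwise nonproportional, because the fixed vertices stay in place while $y_i$ can be read from the vertex proportional to $M_i(y)$.

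Which members of $V(y)$ are active at a given $x$ does not depend on $y$. Indeed, suppose that $\langle\cdot,x\rangle$ is maximal on $Q^*$ only at an apex $\hat q$. Then the active members are the points (10) for which $\sigma$ maximizes $\langle\cdot,x\rangle$ on $\Sigma_q$. The case of $-\hat q$ is symmetric. In all other cases truncation does not change the maximum, and (10) is active exactly if both $\hat q$ and $\sigma$ attain it.

**6. b) implies c).** Up to nowhere vanishing factors, the members of $V(y)$ belong to $\bigcup_k\mathcal F_k$. By stability and (7), the natural bijection $V(y^0)\to V(y)$ preserves the signs of determinants. Lemma 3.2 gives c), except for the efficient sets in the infinite case.

In that case let $u\notin A$, since demand points are always efficient, and put $x=u-x_i$. If neither of $\pm\eta_\infty$ is active at $x$, then near $x$ the norm $f_y$ is a maximum of finitely many linear functions. The description in the proof of Lemma 3.2 then applies.

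Suppose that $\eta_\infty$ is active; the case of $-\eta_\infty$ is symmetric. The norm $f_y$ lies between the support functions of $Q^*$ and of $\operatorname{conv}\big((Q(y)\cap Y)\cup\{\pm a_4,\dots,\pm a_d\}\big)$. Apply (U) to $R$ and to $Q(y)\cap Y$, and recall that no other proper face of $R$ contains $\eta_\infty$. It follows that $f_y(x+\alpha v)\le f_y(x)$ for small $\alpha>0$ exactly if both of the following hold:

- $\langle\eta,v\rangle\le0$ for the active $\eta$ among $\pm a_4,\dots,\pm a_d$;
- either $\langle\eta_\infty,v\rangle<0$, or $\langle a_j,v\rangle=0$ for $j=1,2,3$.

The decrease is strict exactly if $\eta_\infty$ and these active $\eta$ are all negative on $v$.

So efficiency of $u$ is decided by the sign patterns of linear functionals on a finite subset of $V(y)$. These patterns agree for $y$ and $y^0$.

**7. a) implies b).** Let $g\sim f_{y^0}$. The points $\pm a_4,\dots,\pm a_d$ are vertices in the sense of Section 3. Near every other fixed or moving vertex, $Q(y^0)$ is polyhedral. So Lemma 3.1 applies to all these vertices and to the edges used below.

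The map $\eta\mapsto\eta'$ multiplies each edge vector by a positive number. Around a triangle the three numbers are equal. For every $k$, the fixed vertices in $R_k$ carry a triangulated sphere whose edges are edges of $Q(y^0)$. Each $\pm a_j$, $j\ge4$, is adjacent to all of these vertices. Hence $\eta'=\lambda\eta+\eta_0$ on the fixed vertices, with $\lambda>0$. Oddness gives $\eta_0=0$, and we may assume $\lambda=1$. In particular, the common sign factor in Lemma 3.1 is $+1$.

Each moving vertex is joined to a fixed vertex by an edge on a line through $\hat q$. Its image therefore has the form $\hat q+s_\sigma(\sigma-\hat q)$ with $s_\sigma$ real. The edges of the truncating facet keep their directions, so all $s_\sigma$ belonging to $q$ are equal. Thus the image of the vertex for $\sigma=\hat b_1$, which represents the slider, determines the others. This image lies on the affine line through $\hat q$ and $\hat b_1$, which misses $0$. It is therefore determined by its position on the track.

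For the input $M_i$, write this image as $\alpha(u_i,\gamma_i)+\beta o$. The other members of the two test triples for $1\pm y_i$ are fixed vertices. Preservation of the two signs gives $\alpha\pm\beta>0$. So the image is proportional to $M_i(y)$ with $y_i=\beta/\alpha\in(-1,1)$. This defines $y\in K^0$.

Every other mobile slider is the unique intersection point of its track with the line through its two driving nodes. The map $\eta\mapsto\eta'$ preserves this collinearity. By induction along the construction, every vertex $\eta(y^0)$ is mapped to $\eta(y)$. The remaining test triples now give $\operatorname{sign}P_j(y)=\operatorname{sign}P_j(y^0)$.

Finally, $g=f_y$ on the cones $C_\eta$ of all fixed and moving vertices. These cones cover $\mathbb R^d$ up to a subset of $\pm C_{\eta_\infty}$, which is nowhere dense by (U). Hence $g=f_y$.

Since c) implies a), the proof is complete. □

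The necessary conditions of Theorem 3.1 now turn out to be sufficient.

**Theorem 5.2.** Let $d\ge3$.

1. A topological space is homeomorphic to $\mathcal M(f)$ for some norm $f$ on $\mathbb R^d$ if and only if it is a nonempty Polish space.
2. It is homeomorphic to $\mathcal M(f)$ for some block norm $f$ on $\mathbb R^d$ if and only if it is homeomorphic to a nonempty primary set. For a primary set, the homeomorphism can be chosen semialgebraic.

In both cases $f$ can be chosen so that all norms of its class also have the same efficient and properly efficient sets.

**Proof.** Necessity is Theorem 3.1. Since $K$ is compact, the map $y\mapsto f_y$ of Theorem 5.1 is a topological embedding modulo scaling. It therefore suffices to represent the given space as a subset of $K^0$ defined by signs of polynomials.

For a primary set, substitute $y_i/(1-y_i^2)$ for the $i$-th coordinate and clear the positive denominators.

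Every Polish space is homeomorphic to a closed subset of $\mathbb R^{\mathbb N}$ (Ref. 14, Theorem 4.17), hence to a relatively closed set $S\subseteq(-1,1)^{\mathbb N}$. Take all polynomials
$$\sum_{i\le n}(y_i-c_i)^2-c_0$$
with rational $c_0,\dots,c_n$ that are positive on $S$. There are countably many of them. At each point of $K^0\setminus S$ one of them is negative. So their positivity defines $S$ within $K^0$. □

## 6. Complexity of Identifying a Block Norm

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of systems of integer polynomial equations and inequalities. The class $\forall\mathbb R$ consists of their complements and contains coNP. By a theorem of Schaefer (Ref. 15), it is $\exists\mathbb R$-complete to decide whether given homogeneous integer polynomials of degree at most four have a common real zero other than $0$.

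**Theorem 6.1.** The following problem is $\forall\mathbb R$-complete. Given rational vectors $\eta_1,\dots,\eta_m$ spanning $\mathbb R^3$, decide whether every norm with the same efficient sets as $f(x)=\max_j|\langle\eta_j,x\rangle|$ is a multiple of $f$.

**Proof.** By Section 3, having the same efficient sets as a block norm $f$ is equivalent to $g\sim f$. The system describing $\mathcal M(f)$ in Theorem 3.1 can be written down in polynomial time. The existence of a second solution is an existential statement, so the problem belongs to $\forall\mathbb R$.

For hardness, let homogeneous polynomials $P_j$ of degrees between one and four be given, with total encoding length $L$. Apply Theorem 5.1 with $d=3$ and $y^0=0$. By homogeneity, $\mathcal M(f_0)$ is a single point exactly if the $P_j$ have no common zero other than $0$. It remains to construct $V(0)$ rationally in polynomial time.

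There is only one stage, so $Z$ is a fixed finite set of rational points. Evaluate the polynomials by balanced sums. Lemma 4.1 then uses polynomially many operations, arranged in depth $O(\log L)$.

Each operation has boundedly many parameters. Since $Z$ is finite, its requirements say that polynomially many polynomials of bounded degree in these parameters do not vanish. By the proof of Lemma 4.1, none of them vanishes identically. Suitable parameters are therefore found by searching an integer grid of polynomial size. The new nodes are fixed rational expressions in the operands and the parameters. Encoding lengths thus grow by at most a constant factor per level and remain polynomial.

Each of $\kappa,\rho,\varepsilon,\varepsilon'$ is subject to sign conditions on univariate polynomials of polynomial degree and encoding length. These conditions hold for all small positive values. By the elementary lower bound for nonzero roots, values of the form $2^{-\operatorname{poly}(L)}$ suffice. The same holds for the heights $\varepsilon_q$, which may all be equal because the maps (11) do not occur for $d=3$.

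The parameter $\delta$ is chosen after $\rho$ and before $\varepsilon$. For $\delta\le2^{-\operatorname{poly}(L)}$, all nodes and all points (9) differ from their base points by at most $2^{\operatorname{poly}(L)}\delta$ on $K$. The nonzero limiting determinants and distance margins are rationals of polynomial length. So $\delta=2^{-\operatorname{poly}(L)}$ suffices too.

The fixed vertices and the points (10) at $y=0$ are therefore rational and computable in polynomial time. □
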